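# Equal Power Allocation for Linear Estimation of WSS Random Processes Can Be Arbitrarily Suboptimal in Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bash, Goeckel and Towsley showed that equal power allocation is asymptotically optimal for Wiener estimation of a wide-sense stationary (WSS) process in white noise. This letter treats stationary colored noise, complex processes with bounded spectral density, and an observer who chooses both the power and the phase of each measurement. Let $\kappa$ bound the dynamic range of the noise spectrum, and let $\rho$ be the ratio of the peak power limit to the average power budget. Equal power with the best phases raises the asymptotic mean squared error by a factor of at most $(1+\kappa)^2/(4\kappa)$. This is the exact worst case when $\kappa\le\sqrt2$ and $\rho\ge2$. For each fixed $\rho$, the worst-case factor is at least $(1-o(1))\rho$ as $\kappa\to\infty$. When $\rho$ is unrestricted, it is at least of order $\sqrt\kappa/\log^2\kappa$.

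## I. Introduction

Many communication and sensing systems track a random process by Wiener filtering of noisy samples, and must decide how much power to spend on each sample. Bash, Goeckel and Towsley [1] considered a WSS process sampled at the Nyquist rate in white noise. They showed that the advantage of optimal over equal power allocation vanishes as the observation window grows.

Their motivating application is pilot symbol assisted modulation (PSAM) [2], where interference can make the noise colored. The problem is then still invariant under time shifts, so one might expect equal power to remain optimal, or nearly so. A fair comparison must let the observer choose the pilot phases, since a phase ramp moves the signal to a quieter band at no cost in power.

In this letter we show that optimal phases do not save the result of [1]. It fails for some spectra as soon as any variation is allowed in both the noise spectrum and the power. The loss is bounded in terms of the dynamic range of the noise, and this bound is sharp when the range is small and the peak power may be twice the average. However, no constant bounds the loss over all noise spectra. When the dynamic range is large, equal power can lose essentially the entire peak-to-average power ratio.

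The closest earlier work on colored noise concerns finitely many fixed parameters. Liu, Wong and Hager [3] design training signals for colored interference. Wang, Babu and Palomar [4] give algorithms for constant-modulus and peak-limited training. Manchester [5, Th. 3], following Nesterov [6], shows that a randomized amplitude-limited input retains, in expectation, a fraction $2/\pi$ of the information matrix of a convex relaxation. We know of no earlier unbounded separation between equal-power and optimal pilots for a stationary process.

Section II defines the problem and states the theorems. Section III reduces the construction of examples to finite matrices and proves two facts about bounded functions. Section IV proves the theorems, and Section V concludes.

## II. Power Allocation Problem

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e_\xi(t)=e^{2\pi\mathrm i\xi t}$. Let $x_t$ be a zero-mean complex WSS sequence with positive variance and bounded spectral density $S$ on $\mathbb T$. It consists of the Nyquist samples of a band-limited process with a square-integrable autocorrelation function. The noise $z_t$ is zero-mean, WSS and uncorrelated with $x$. Its spectral density $N$ has *dynamic range at most $\kappa$*, meaning $0<\sup N\le\kappa\inf N<\infty$.

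The observer knows $S$ and $N$, chooses a pilot $\mathbf a\in\mathbb C^n$, and receives
$$y_t=a_tx_t+z_t,\qquad 0\le t<n .$$
The power of measurement $t$ is $P_t=|a_t|^2$. In [1], $\kappa=1$ and $a_t=\sqrt{P_t}$. With $\hat x_t$ the Wiener estimate, the mean squared error (MSE) is
$$\mathcal E(\mathbf a)=\frac1n\sum_{t=0}^{n-1}\mathbb E|x_t-\hat x_t|^2 .$$

Normalize the average power budget to one. For a finite peak limit $\rho\ge1$, define
$$\mathcal E_\rho=\lim_{n\to\infty}\ \min_{\sum P_t\le n,\ P_t\le\rho}\mathcal E(\mathbf a),\qquad 
\mathcal E_{\rm eq}=\lim_{n\to\infty}\ \min_{P_t\equiv1}\mathcal E(\mathbf a).$$
Both minima range over all phases. Concatenating pilots shows that $n$ times either minimum is subadditive in $n$. Hence each limit exists and equals the infimum over $n$.

Scaling a pilot by $c\in(0,1]$ is equivalent to scaling the noise by $1/c$, so $\mathcal E(c\mathbf a)\le c^{-2}\mathcal E(\mathbf a)$. Therefore
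$$\mathcal E_\rho\le\mathcal E_1\le\mathcal E_{\rm eq},\qquad \mathcal E_1\le\rho\,\mathcal E_\rho. \tag{1}$$

The worst-case loss of equal power is
$$\Lambda(\kappa,\rho)=\sup_{S,N}\ \mathcal E_{\rm eq}/\mathcal E_\rho ,$$
where $N$ has dynamic range at most $\kappa$. The spectra are fixed before $n\to\infty$, so edge effects play no role.

**Theorem 1.** *For all $\kappa,\rho\ge1$,*
$$\Lambda(\kappa,\rho)\le\frac{(1+\kappa)^2}{4\kappa}.$$
*Equality holds if $\kappa\le\sqrt2$ and $\rho\ge2$. Moreover, $\Lambda(\kappa,\rho)>1$ whenever $\kappa>1$ and $\rho>1$.*

The case $\kappa=1$ is the conclusion of [1] for bounded spectra and constant average power. Our main result concerns large $\kappa$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $\rho\ge1$ and $\kappa\ge2$, there are step functions $S$ and $N$, with $N$ of dynamic range at most $\kappa$, for which*
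$$\frac{\mathcal E_{\rm eq}}{\mathcal E_\rho}\ \ge\ \frac{\mathcal E_1}{\mathcal E_\rho}\ \ge\ \rho\left(1-\frac{C\rho\log^2\kappa}{\sqrt\kappa}\right).$$

By (1), the leading factor $\rho$ in the bound on $\mathcal E_1/\mathcal E_\rho$ is the largest possible.

## III. Prerequisites

We first pass to an infinite observation window. We then show how a finite list of matrices yields a pair of spectra. The section ends with the two estimates that limit what a bounded pilot can do.

### A. Stationary Pilots

For a bounded sequence $(u_t)_{t\in\mathbb Z}$, let $\mathbf U$ be multiplication by $u$ on $\ell^2(\mathbb Z)$. Let $\mathbf S$ and $\mathbf N$ be the convolution operators with symbols $S$ and $N$. The error covariance for estimating $x$ from all the observations $u_tx_t+z_t$ is
$$\mathbf M=\mathbf S^{1/2}\left(\mathbf I+\mathbf S^{1/2}\mathbf U^H\mathbf N^{-1}\mathbf U\mathbf S^{1/2}\right)^{-1}\mathbf S^{1/2}. \tag{2}$$
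Suppose $u$ is a stationary random sequence, independent of $(x,z)$ and known to the observer. Then $\mathbb E\mathbf M$ commutes with shifts, so it is a convolution with some symbol $\bar M\ge0$. Write $\bar{\mathcal E}(u)=\mathbb E\mathbf M_{00}=\int_{\mathbb T}\bar M$.

**Lemma 1.** *(i) Let $u$ be the periodic extension of $\mathbf a\in\mathbb C^n$, shifted uniformly at random. Then $\mathcal E(\mathbf a)\ge\bar{\mathcal E}(u)$. There is also a measure $\mu$ on $\mathbb T$, of mass $\frac1n\sum P_t$, such that*
$$\mathbb E\|\mathcal Lu\|^2=\int\|\mathcal Le_\xi\|^2\,d\mu(\xi) \tag{3}$$
*for every linear map $\mathcal L$ from bounded sequences to a Hilbert space.*

*(ii) Let $u$ be stationary, with $|u_t|^2\le\rho$ and $\frac1n\sum_{t=0}^{n-1}|u_t|^2\le1+o(1)$ uniformly over realizations. Then $\mathcal E_\rho\le\bar{\mathcal E}(u)$. If $|u_t|\equiv1$, then $\mathcal E_{\rm eq}\le\bar{\mathcal E}(u)$.*

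*Proof.* (i) Additional observations cannot increase the MSE. Write $u_t=\sum_{k=0}^{n-1}\hat a_ke_{k/n}(T)e_{k/n}(t)$, where $T$ is the random shift. The variables $e_{k/n}(T)$ are orthonormal, so (3) holds with $\mu(\{k/n\})=|\hat a_k|^2$.

(ii) The MSE of $x_0$ given $y_{-r},\dots,y_r$ decreases to $\mathbf M_{00}$ as $r\to\infty$. By stationarity and bounded convergence, $\limsup_n\mathbb E\,\mathcal E(u_0,\dots,u_{n-1})\le\bar{\mathcal E}(u)$. For each $n$, choose a realization no worse than the average. If necessary, scale it by $1-o(1)$ to meet the budget. ∎

For a positive invertible operator $\mathbf H$, we have $\mathbf v^H\mathbf H^{-1}\mathbf v=\max_{\mathbf w}(2\operatorname{Re}\mathbf v^H\mathbf w-\mathbf w^H\mathbf H\mathbf w)$. This gives the standard inequalities
$$\mathbb E[\mathbf H^{-1}]\succeq(\mathbb E\mathbf H)^{-1},\qquad \mathbf V^H\mathbf H^{-1}\mathbf V\succeq(\mathbf V^H\mathbf H\mathbf V)^{-1}\quad\text{if }\mathbf V^H\mathbf V=\mathbf I. \tag{4}$$

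### B. Spectra from Finite Matrices

Let $G=\mathbb Z_q\times\mathbb T^D$, with its uniform probability measure. Its characters $\chi_\theta$ are indexed by $\Gamma=\mathbb Z_q\times\mathbb Z^D$, and we write $\hat v(\theta)=\int_Gv\bar\chi_\theta$.

A *test* $\tau$ is a pair $(E,F)$ of nonempty finite subsets of $\Gamma$. The set $E$ will locate signal bands, and $F$ will locate quiet bands of the noise. For a bounded function $v$ on $G$, put
$$\mathbf B_\tau=[\hat v(\nu-\omega)]_{\nu\in F,\ \omega\in E},\qquad 
\mathbf T_\tau=\big[\widehat{|v|^2}(\omega'-\omega)\big]_{\omega',\omega\in E}.$$
Bessel's inequality gives $\mathbf T_\tau\succeq\mathbf B_\tau^H\mathbf B_\tau$.

Let $\Phi(\mathbf B)=\operatorname{Tr}[(\mathbf I+(\kappa-1)\mathbf B^H\mathbf B)^{-1}]$. For a finite list of tests with weights $w_\tau>0$, define
$$J^-(v)=\sum_\tau w_\tau\Phi(\mathbf B_\tau),\qquad 
J^+(v)=\sum_\tau w_\tau\operatorname{Tr}\big[(\mathbf T_\tau+(\kappa-1)\mathbf B_\tau^H\mathbf B_\tau)^{-1}\big].$$
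We set $J^+(v)=\infty$ if one of its matrices is singular.

**Lemma 2.** *Suppose $J^-(v)\ge A>0$ whenever $|v|\le1$. Let $\alpha$ be a trigonometric polynomial on $G$ with $\int|\alpha|^2\le1$, $|\alpha|^2\le\rho$ and $J^+(\alpha)<\infty$. Then, for every $\varepsilon>0$, there are step functions $S$ and $N$, with $N$ taking values in $\{1/\kappa,1\}$, such that*
$$\mathcal E_1/\mathcal E_\rho\ge A/J^+(\alpha)-\varepsilon .$$

*Proof.* Approximate the weights by rationals, clear denominators and repeat tests. We may thus assume that every $w_\tau=1$. Implied constants in this proof depend only on this list and on $\kappa$.

*Step 1: the spectra.* Take $1,\beta_1,\dots,\beta_D$ rationally independent, and let $\beta=(1,\beta_1,\dots,\beta_D)\in G$. Identify $(k_0,\dots,k_D)\in\Gamma$ with $k_0/q+\sum_{j\ge1}k_j\beta_j\in\mathbb T$. This map is injective, and $\chi_\theta(t\beta)=e_\theta(t)$. For continuous $p$, Weyl's equidistribution theorem gives
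$$\frac1L\sum_{t=0}^{L-1}p(g+t\beta)\to\int_Gp\quad\text{as }L\to\infty,\text{ uniformly in }g\in G. \tag{5}$$

Fix a large integer $m$. For each test and each level $r=1,\dots,m$, make $2^r$ copies of the test. Copy $c$ has sets $E_c,F_c$ and level $r(c)$. Choose offsets $o_c\in\mathbb T$ so that the differences $o_{c'}-o_c$, over ordered pairs $c\ne c'$, are nonzero and distinct modulo $\Gamma$. Almost every choice works, because $\Gamma$ is countable.

For a large integer $L$, put $L_c=2^{r(c)}L$ and
$$I_c=o_c+[0,1/L_c),\qquad \tilde E_c=E_c+I_c,\qquad\tilde F_c=F_c+I_c .$$
When $L$ is large enough, the following hold:

- The intervals $\theta+I_c$, over all $c$ and all $\theta\in E_c\cup F_c\cup(E_c+\operatorname{supp}\hat\alpha)$, are disjoint.
- The sets $\tilde F_{c'}-\tilde E_c$, over ordered pairs $c\ne c'$, are disjoint.

Let $S=m$ on $\tilde E=\bigcup\tilde E_c$ and $S=0$ elsewhere. Let $N=1/\kappa$ on $\tilde F=\bigcup\tilde F_c$ and $N=1$ elsewhere. Denote by $\mathbf\Pi$ the projection onto frequencies in $\tilde F$. By (2), $\mathbf M$ is supported on the sequences with spectrum in $\tilde E$. On that subspace it is the inverse of the compression of
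$$\mathbf H=m^{-1}\mathbf I+\mathbf U^H\mathbf U+(\kappa-1)\mathbf U^H\mathbf\Pi\mathbf U .$$

For quantities indexed by copies, write
$$\langle X_c\rangle=\frac Lm\sum_c\frac{X_c}{L_c}=\frac1m\sum_c2^{-r(c)}X_c .$$
The copies of one test at one level have total weight $1/m$.

*Step 2: the good pilot.* Let $u_t=\alpha(g+t\beta)$, with $g$ uniform on $G$. By (5), Lemma 1(ii) applies. The operator $\mathbf U$ is a linear combination of frequency shifts by elements of $\operatorname{supp}\hat\alpha$. By the first disjointness property, the compression of $\mathbf H$ acts separately on each set of frequencies $E_c+\xi$, $\xi\in I_c$. Up to conjugation by $\operatorname{diag}(\chi_\omega(g))$, its matrix there is $m^{-1}\mathbf I+\mathbf T_c+(\kappa-1)\mathbf B_c^H\mathbf B_c$, evaluated at $\alpha$. Integrating the trace of the inverse over $\xi$ and summing over $c$ gives
$$\frac Lm\,\mathcal E_\rho\le J^+(\alpha). \tag{6}$$

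*Step 3: an arbitrary bounded pilot.* Let $\mathbf a$ have any length and satisfy $|a_t|\le1$. Take $u$ and $\mu$ from Lemma 1(i). Let $\psi_c\in\ell^2(\mathbb Z)$ have Fourier transform $\sqrt{L_c}\,1_{I_c}$. Let $\mathbf V_c$ have the orthonormal columns $e_\omega\psi_c$, $\omega\in E_c$, and let $\mathbf W_c$ have the orthonormal columns $e_\nu\psi_c$, $\nu\in F_c$.

We have $\int_{\tilde E_c}\bar M=L_c^{-1}\mathbb E\operatorname{Tr}[\mathbf V_c^H\mathbf M\mathbf V_c]$. Using (4) and $\mathbf U^H\mathbf U\preceq\mathbf I$, we obtain
$$\frac Lm\,\mathcal E(\mathbf a)\ge\frac m{m+1}\,\mathbb E\langle\Phi(\mathbf Z_c)\rangle,\qquad \mathbf Z_c=\mathbf\Pi\mathbf U\mathbf V_c. \tag{7}$$

Define the local Fourier coefficients and their matrices by
$$f_r(\theta)=\frac1{2^rL}\sum_{t=0}^{2^rL-1}u_te_{-\theta}(t),\qquad 
\mathbf Q_c=[f_{r(c)}(\nu-\omega)]_{\nu\in F_c,\ \omega\in E_c}.$$
We claim that, in the Frobenius norm,
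$$\mathbb E\langle\|\mathbf Z_c-\mathbf W_c\mathbf Q_c\|_F^2\rangle=O(1/m). \tag{8}$$
The difference is linear in $u$, and $\mu$ has mass at most one. By (3), it suffices to prove the bound for $u=e_\xi$, uniformly in $\xi$. Split each column orthogonally among the intervals of $\tilde F$.

The part in $\tilde F_{c'}$, $c'\ne c$, vanishes unless $\xi\in\tilde F_{c'}-\tilde E_c$. This occurs for at most one pair $(c,c')$, which contributes at most $|E_c|/m$.

Now consider the part of column $\omega$ in $\nu+I_c$, where $\nu\in F_c$. Put $\zeta=\xi+\omega-\nu\in[-\frac12,\frac12)$ and $\lambda=L_c|\zeta|$. Up to modulation, this part is the projection of $e_\zeta\psi_c$ onto the band $I_c$, minus $f\psi_c$, where $f=L_c^{-1}\sum_{t=0}^{L_c-1}e_\zeta(t)$.

- If $\lambda\le1$, the projection is at distance $\sqrt\lambda$ from $\psi_c$, and $|1-f|\le\pi\lambda$.
- If $\lambda>1$, the projection is zero, and $|f|\le1/(2\lambda)$.

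The squared norm is therefore at most $(1+\pi)^2\min(\lambda,1/\lambda)$. Since $\lambda$ doubles from one level to the next, these bounds sum to at most $4(1+\pi)^2$ over all levels. This proves (8). Such dyadic sums are standard in the study of ergodic averages [7].

*Step 4: return to $G$.* Let $\Theta$ be the union of the sets $F-E$ over all tests. Let $\mathcal K\subset\mathbb C^\Theta$ be the compact convex set of vectors $\hat v|_\Theta$ with $|v|\le1$. For a unit vector $\mathbf b$, put $p=\sum_{\theta\in\Theta} b_\theta\chi_\theta$. The support function of $\mathcal K$ at $\mathbf b$ equals $\int|p|$, whereas (5) gives
$$\operatorname{Re}\sum_\theta\bar b_\theta f_r(\theta)\le\frac1{2^rL}\sum_{t=0}^{2^rL-1}|p(t\beta)|=\int|p|+o(1)\qquad(L\to\infty).$$
The error does not depend on $u$. It is uniform in $\mathbf b$, by equicontinuity on the unit sphere. By the separation theorem, $f_r|_\Theta$ is within $o(1)$ of $\mathcal K$, uniformly in the pilot.

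The same $f_r$ serves every test at level $r$. The hypothesis on $J^-$ thus gives $\langle\Phi(\mathbf Q_c)\rangle\ge A-o(1)$.

Finally, $\Phi$ is a sum of Lipschitz functions of singular values, so it is Lipschitz in the Frobenius norm. Also $\Phi(\mathbf W_c\mathbf Q_c)=\Phi(\mathbf Q_c)$. Then (7), (8) and the Cauchy–Schwarz inequality give
$$\frac Lm\,\mathcal E_1\ge A-O(m^{-1/2})-o(1).$$
Compare this with (6), choosing first $m$ and then $L$ large. ∎

### C. Fourier Coefficients of Bounded Functions

**Lemma 3.** *If $|v|\le1$ on $\mathbb T$ and $p_j=|\hat v(j)|^2$, then $p_0+p_1+p_0p_1\le1$.*

*Proof.* Suppose first that $|v|=1$. Then $\sum_jp_j=1$ and $\sum_j\hat v(j+1)\overline{\hat v(j)}=0$, so
$$\sqrt{p_0p_1}\le\sum_{j\ge1}\sqrt{p_{j+1}}\sqrt{p_j}+\sum_{j\le-1}\sqrt{p_j}\sqrt{p_{j+1}}.$$
On the right, the first factors run once over all indices other than $0$ and $1$. The second factors run once over all indices. Cauchy–Schwarz gives $p_0p_1\le1-p_0-p_1$.

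For general $v=|v|e^{\mathrm i\vartheta}$, apply this to the unimodular functions $e^{\mathrm i\vartheta}\big(|v|+\mathrm i\sqrt{1-|v|^2}\,\operatorname{sgn}\sin2\pi k\varphi\big)$ of $\varphi\in\mathbb T$. Their Fourier coefficients tend to those of $v$ as $k\to\infty$. ∎

Next let $\ell\ge2$ and $d\ge64$ be integers, and let $\mathbf k\in\{d,\dots,2d-1\}^\ell$. Put $\mathbf k_j=(k_1,\dots,k_j,0,\dots,0)$, so that $\mathbf k_0=\mathbf 0$. For a function $v$ on $\mathbb T^\ell$, define the $\ell\times\ell$ matrix
$$\mathbf C(v,\mathbf k)=[\hat v(\mathbf k_i-\mathbf k_j)]_{1\le i\le\ell,\ 0\le j\le\ell-1}.$$

This matrix describes a chain with signal bands at positions $0,\dots,\ell-1$ and quiet bands at positions $1,\dots,\ell$. Weak tones can move every signal band forward by one step. The next lemma shows that a carrier $\hat v(\mathbf0)$ blocks this transfer, whatever else the pilot contains. The proof uses the exponential weighting of Combes and Thomas [8].

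**Lemma 4.** *Suppose $|v|\le1$ and $|\hat v(\mathbf 0)|^2\ge64/d$. Then, for at least $3/4$ of the choices of $\mathbf k$, the matrix $\mathbf C(v,\mathbf k)$ has a singular value at most $2^{-\ell}$.*

*Proof.* Choose $\mathbf k$ uniformly. For $i\ne j$, the difference $\mathbf k_i-\mathbf k_j$ is uniform on a set of $d^{|i-j|}$ points. Its support and sign determine $(i,j)$, so these sets are disjoint. By Parseval's identity,
$$\mathbb E\sum_{i\ne j}d^{|i-j|}|C_{ij}|^2\le1 .$$
By Markov's inequality, the sum is at most $4$ with probability at least $3/4$. Fix such a $\mathbf k$ and put $\tilde C_{ij}=2^{i-j}C_{ij}$. Then
$$\sum_{i\ne j}|\tilde C_{ij}|^2\le16/d .$$

Let $\mathbf A=[\tilde C_{ij}]_{1\le i,j<\ell}$ and $\mathbf b=[\tilde C_{i0}]_{1\le i<\ell}$. We have $\|\mathbf A-\hat v(\mathbf0)\mathbf I\|\le4/\sqrt d$ and $|\hat v(\mathbf0)|\ge8/\sqrt d$, so $\|\mathbf A^{-1}\|\le\sqrt d/4$. Also $\|\mathbf b\|\le4/\sqrt d$. Thus $\tilde{\mathbf h}=(1,-\mathbf A^{-1}\mathbf b)$ has norm at most $\sqrt2$.

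The vector $\tilde{\mathbf C}\tilde{\mathbf h}$ vanishes except in row $\ell$. That row has no entry with $i=j$, so the remaining coordinate has modulus at most $4\sqrt2/\sqrt d\le1$. Put $h_j=2^{-j}\tilde h_j$. Then $\|\mathbf h\|\ge1$ and $(\mathbf C\mathbf h)_i=2^{-i}(\tilde{\mathbf C}\tilde{\mathbf h})_i$, whence $\|\mathbf C\mathbf h\|\le2^{-\ell}$. ∎

## IV. Asymptotic Suboptimality of Equal Power Allocation

*Proof (Theorem 1).* Let $\mathbf a$ meet the average power budget, and take $u$ and $\mu$ from Lemma 1(i). By (3), $\mathbb E[\mathbf U^H\mathbf N^{-1}\mathbf U]$ is the convolution with symbol $\int N(\omega+\xi)^{-1}d\mu(\xi)$. Add mass to $\mu$, if necessary, to make it a probability measure. Put $h(\omega,\xi)=1+S(\omega)/N(\omega+\xi)$. Then (2) and (4) give
$$\mathcal E(\mathbf a)\ge\int\frac{S(\omega)}{\int h(\omega,\xi)\,d\mu(\xi)}\,d\omega. \tag{9}$$
Since $h$ is bounded, this also shows that $\mathcal E_\rho>0$.

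The tone $e_\xi$ with a uniformly random initial phase is a stationary equal-power pilot. Lemma 1(ii) gives
$$\mathcal E_{\rm eq}\le\int\frac{S(\omega)}{h(\omega,\xi)}\,d\omega\quad\text{for every }\xi. \tag{10}$$
For fixed $\omega$, the values of $h$ lie in an interval of the form $[b,\kappa b]$. For such functions, Kantorovich's inequality [9] states that $\int h\,d\mu\int h^{-1}d\mu\le(1+\kappa)^2/(4\kappa)$. Averaging (10) over $\mu$ and comparing with (9) proves the upper bound.

For the lower bound, let $1<\kappa\le\sqrt2$ and $G=\mathbb T$. Use the tests $(\{0\},\{0\})$ and $(\{0\},\{1\})$, with unit weights. With $p_j=|\hat v(j)|^2$,
$$J^-(v)=\frac1{1+(\kappa-1)p_0}+\frac1{1+(\kappa-1)p_1}.$$
Clearing denominators shows that $J^-(v)\ge1+1/\kappa$ is equivalent to $p_0+p_1+(\kappa^2-1)p_0p_1\le1$. By Lemma 3, this holds whenever $|v|\le1$.

Put $\gamma=\min(\rho,2)-1$. Take $\alpha(\varphi)=\sqrt{1-p}+\sqrt p\,e^{2\pi\mathrm i\varphi}$, where $2\sqrt{p(1-p)}=\gamma$. This function has mean power one and peak power $1+\gamma\le\rho$, and
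$$J^+(\alpha)=\frac{1+\kappa}{\kappa+(\kappa-1)^2\gamma^2/4}.$$
Lemma 2 gives
$$\Lambda(\kappa,\rho)\ge1+\frac{(\kappa-1)^2\gamma^2}{4\kappa}.$$
For $\rho\ge2$ this equals the upper bound, and for $\rho>1$ it exceeds one. Since $\Lambda$ is nondecreasing in $\kappa$, the last claim follows for all $\kappa>1$. ∎

For Theorem 2 we divide time periodically into $q$ slots. One test rewards the total carrier power. The others use Lemma 4 to penalize carrier power in all slots but one. The carrier is then limited by the peak constraint, and not by the average budget.

*Proof (Theorem 2).* Put
$$\ell=\lceil\log_4\kappa\rceil,\qquad q=\lceil2\rho\rceil\le3\rho,\qquad\delta=\rho\ell^2/\sqrt\kappa .$$
Implied constants in this proof are absolute. We may assume $\delta\le1/200$, since otherwise the claim is trivial for large $C$. In particular, $\ell\ge6$. Let $G=\mathbb Z_q\times\mathbb T^\ell$ and $\mathcal D=\{2^6,2^7,\dots,2^\ell\}$. For a function $v$ on $G$ and a slot $s\in\mathbb Z_q$, write $v_s=v(s,\cdot)$.

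*The tests.* The *gain test* has weight one, with $E=\{(0,\mathbf0)\}$ and $F=\mathbb Z_q\times\{\mathbf0\}$. For this test,
$$\mathbf B^H\mathbf B=\frac1q\sum_s|\hat v_s(\mathbf0)|^2. \tag{11}$$

For each $d\in\mathcal D$ and each $\mathbf k\in\{d,\dots,2d-1\}^\ell$, the *chain test* has
$$E=\big(\mathbb Z_q\times\{\mathbf k_0,\dots,\mathbf k_{\ell-1}\}\big)\setminus\{(0,\mathbf0)\},\qquad F=\mathbb Z_q\times\{\mathbf k_1,\dots,\mathbf k_\ell\}.$$
The chain tests with a given $d$ share the total weight $256q/(\kappa d)$ equally.

After a unitary discrete Fourier transform on $\mathbb Z_q$, the matrix $\mathbf B$ of a chain test becomes
$$\bigoplus_{s\in\mathbb Z_q}\mathbf C(v_s,\mathbf k)\quad\text{restricted to the hyperplane}\quad\sum_sh_{s,0}=0. \tag{12}$$
Here $h_{s,j}$ is input coordinate $j$ of block $s$. The hyperplane accounts for the point removed from $E$.

*Lower bound on $J^-$.* Let $|v|\le1$. Arrange the numbers $|\hat v_s(\mathbf0)|^2$ as $1\ge p_1\ge\dots\ge p_q$, and put
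$$Y=\sum_{j\ge2}p_j,\qquad n_d=\#\{j\ge2:\ p_j\ge64/d\}.$$
By (11), the gain test contributes at least
$$\frac1{1+\kappa(1+Y)/q}\ge\frac q\kappa\left(1-Y-\frac q\kappa\right). \tag{13}$$

Suppose $b$ of the blocks in (12) have a singular value at most $2^{-\ell}\le\kappa^{-1/2}$. After restriction to a hyperplane, at least $b-1$ singular values are still that small. Hence $\Phi(\mathbf B)\ge(b-1)/2$.

If $n_d\ge1$, then Lemma 4 applies to $n_d+1$ slots. The average of $\Phi(\mathbf B)$ over $\mathbf k$ is then at least
$$\frac12\left(\frac34(n_d+1)-1\right)\ge\frac{n_d}4 .$$
The lower bound $n_d/4$ is trivial when $n_d=0$.

Every $p\in[0,1]$ satisfies
$$p\le64\cdot2^{-\ell}+\sum_{d\in\mathcal D:\ p\ge64/d}\frac{64}d .$$
Indeed, this is clear if the sum is empty. Otherwise the right side equals $128/d_0>p$, where $d_0$ is the smallest index in the sum. Summing over $p_2,\dots,p_q$ gives $64\sum_dn_d/d\ge Y-64q/\sqrt\kappa$. The chain tests therefore contribute at least
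$$\sum_{d\in\mathcal D}\frac{256q}{\kappa d}\cdot\frac{n_d}4\ge\frac q\kappa\left(Y-\frac{64q}{\sqrt\kappa}\right). \tag{14}$$
Adding (13) and (14) cancels $Y$:
$$J^-(v)\ge\frac q\kappa\left(1-\frac{65q}{\sqrt\kappa}\right)=\frac q\kappa\,(1-O(\delta)). \tag{15}$$

*The good pilot.* When $d$ is a power of two, the Rudin–Shapiro construction [10] gives signs $\epsilon_k=\pm1$ with
$$\Big|\sum_{k=d}^{2d-1}\epsilon_ke^{2\pi\mathrm ik\varphi}\Big|\le\sqrt{2d}\quad\text{for all }\varphi .$$
Define $\eta>0$ by $\eta^{-2}=2\ell^2+2\ell^4/\rho$, and set
$$\alpha(s,\varphi_1,\dots,\varphi_\ell)=\begin{cases}\sqrt\rho,&s=0,\\[1mm]\displaystyle\eta\sum_{j=1}^\ell\sum_{d\in\mathcal D}\frac1{\sqrt d}\sum_{k=d}^{2d-1}\epsilon_ke^{2\pi\mathrm ik\varphi_j},&s\ne0.\end{cases}$$
In a slot $s\ne0$, the peak power is at most $2\ell^4\eta^2\le\rho$ and the mean power is at most $\ell^2\eta^2\le1/2$. Hence $|\alpha|^2\le\rho$ and $\int|\alpha|^2\le\rho/q+1/2\le1$.

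*Upper bound on $J^+$.* Since $\mathbf T\succeq\mathbf B^H\mathbf B$, each trace in $J^+(\alpha)$ is at most $\kappa^{-1}\operatorname{Tr}[(\mathbf B^H\mathbf B)^{-1}]$. By (11), the gain test contributes at most $q/(\kappa\rho)$.

Consider a chain test. The only nonzero entries of $\mathbf C(\alpha_0,\mathbf k)$ are $\sqrt\rho$, at the positions $(j,j)$ with $1\le j<\ell$. For $s\ne0$, the only nonzero entries of $\mathbf C(\alpha_s,\mathbf k)$ are $\pm\eta/\sqrt d$, at the positions $(j+1,j)$ with $0\le j<\ell$.

Thus every input coordinate except $h_{0,0}$ equals one output coordinate times a factor of modulus at most $\sqrt d/\eta$. The remaining coordinate is $h_{0,0}=-\sum_{s\ne0}h_{s,0}$. These formulas, followed by projection onto the hyperplane, give a left inverse of $\mathbf B$ with squared Frobenius norm at most $2q\ell d/\eta^2$. The pseudoinverse has the least Frobenius norm among left inverses, so
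$$\operatorname{Tr}[(\mathbf B^H\mathbf B)^{-1}]\le2q\ell d/\eta^2 .$$

Summing over at most $\ell$ values of $d$ gives
$$J^+(\alpha)\le\frac q{\kappa\rho}\left(1+\frac{512\rho q\ell^2}{\kappa\eta^2}\right)\le\frac q{\kappa\rho}\left(1+3072\Big(\delta^2+\frac{\delta\ell^4}{\sqrt\kappa}\Big)\right)=\frac q{\kappa\rho}\,(1+O(\delta)), \tag{16}$$
because $\ell^4/\sqrt\kappa$ is bounded. Apply Lemma 2 with (15), (16) and $\varepsilon=\delta$. It yields spectra with $\mathcal E_1/\mathcal E_\rho\ge\rho(1-O(\delta))$. Together with (1) and $\ell=O(\log\kappa)$, this proves the theorem. ∎

*Growth of the loss:* For large $\kappa$, take $\rho=\sqrt\kappa/(2C\log^2\kappa)$ in Theorem 2. Combined with Theorem 1, this gives
$$\frac{\sqrt\kappa}{4C\log^2\kappa}\le\sup_\rho\Lambda(\kappa,\rho)\le\frac{(1+\kappa)^2}{4\kappa}.$$
Allowing a fixed amount of power variation does not remove the loss. For any fixed $\rho_0\le\rho$, (1) gives $\mathcal E_{\rho_0}\ge\mathcal E_1/\rho_0$. The spectra of Theorem 2 therefore satisfy $\mathcal E_{\rho_0}/\mathcal E_\rho\ge(1-o(1))\rho/\rho_0$ as $\kappa\to\infty$ with $\rho$ fixed.

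## V. Conclusion

The asymptotic optimality of equal power allocation does not extend to all stationary colored noise, even with optimal phases and even up to a constant factor. The worst-case loss is exactly $(1+\kappa)^2/(4\kappa)$ when $\kappa\le\sqrt2$ and $\rho\ge2$. For fixed $\rho$, it is at least $(1-o(1))\rho$ as $\kappa\to\infty$. The examples use many narrow bands and the constant $C$ is large, so they limit general guarantees and do not describe typical channels. We have not determined the exact growth of $\sup_\rho\Lambda(\kappa,\rho)$, which lies between $\kappa^{1/2-o(1)}$ and $O(\kappa)$.
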